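# MAKING BAYES PROCEDURES CONSISTENT AND ROBUST BY WITHHOLDING ALMOST NOTHING

Claude

*Autonomous unpublished manuscript*

We study the exact posterior distribution given a randomized report of the data. The report alters only finitely many observations and, with probability $1-\delta$, alters none. Take any prior on a complete separable metric space and any estimate that is consistent under that prior. We construct a report for which, with i.i.d. data from inside or outside the model, the posterior converges to a point of the prior's support whenever the estimate does. In particular, every prior on distributions becomes consistent throughout its weak support. For dominated models, a second report gives a finite sample contraction theorem under a sieve condition, with Hellinger balls in place of Kullback–Leibler neighborhoods. This posterior is asymptotically normal and efficient in regular parametric models. It is also the full sample posterior of a model within total variation distance $\delta$ of the original one.

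**1. Introduction.** For an identifiable parameter, the posterior is consistent outside a set of prior probability zero [Doob (1949)]. That set can matter a great deal, as shown by Freedman (1965) for distributions on the integers, by Diaconis and Freedman (1986) for location, and by Barron, Schervish and Wasserman (1999) for densities. The standard positive results, from Schwartz (1965) to Ghosal, Ghosh and van der Vaart (2000), require prior mass in Kullback–Leibler neighborhoods of the true distribution. An arbitrarily small contamination can destroy this condition and move the limit of the posterior by a fixed amount.

One response is to replace Bayes' rule. Fractional posteriors [Bhattacharya, Pati and Yang (2019)] still need a condition of Kullback–Leibler type. The procedures of Baraud and Birgé (2020), Baraud (2024) and Khribch and Alquier (2026) need mass only in Hellinger balls. Their bounds are the closest to those of Section 3. These procedures are built from robust test statistics, however, and are not conditional distributions of the parameter.

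Doksum and Lo (1990) kept the rule and conditioned on less. They showed that the posterior of a location parameter given a robust estimate inherits the consistency of that estimate. Lewis, MacEachern and Lee (2021) developed the method for regression, and Miller and Dunson (2019) conditioned on a neighborhood of the empirical distribution. The argument of Doksum and Lo relies on translation equivariance, and the information outside the estimate is lost even when the model is right. They also record a question of Lindley, who asked whether a partial posterior is the full sample posterior in some model. Their answer is an approximate one, for certain location estimates.

We show that partial information yields consistency in any model where a consistent estimate exists, at every point of the support of the prior. In dominated models it yields robust Hellinger rates under prior mass and sieve conditions. Almost no information has to be given up, and for our procedures Lindley's question has an exact affirmative answer.

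Section 2 deals with a general model and a given estimate. Section 3 deals with dominated models, where no estimate has to be supplied. The main proofs are collected in Section 4.

**2. Consistent and robust Bayes procedures when an estimate is given.** Let the sample space $\mathcal X$ be a complete separable metric space. Let $\Theta$ be a Borel subset of another such space, with metric $d$, and let $P_\theta$ be a Markov kernel. The model is

$$
\theta\sim\Pi;\qquad\text{given }\theta,\quad X_1,X_2,\ldots\text{ are i.i.d. }P_\theta. \tag{2.1}
$$

Posteriors are always computed from (2.1), although the data may come from elsewhere. We write $Pf=\int f\,dP$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Fix $0<\delta<1/3$. A *$\delta$-filter* produces reports $Y_1,Y_2,\ldots$, each of which is a point of $\mathcal X$ or a blank $*$, subject to the following rules.

1. $Y_i$ is determined by $X_1,\ldots,X_i$ and an auxiliary randomization that is independent of $\theta$ and the data.
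2. Whatever the data, there is an almost surely finite $N$ such that $Y_i=X_i$ for all $i>N$.
3. The event $\{N=0\}$ depends only on the randomization and has probability $1-\delta$.

The statistician knows the filter and sees only the reports. Let $\Pi_n$ be the posterior of $\theta$ given $Y_1,\ldots,Y_n$, and let $\Pi_n^0$ be the ordinary posterior given $X_1,\ldots,X_n$. Since the reports accumulate, $\Pi_{n+1}$ comes from the beliefs at time $n$ by conditioning on $Y_{n+1}$.

2.1. *The cost of filtering.* Someone who believes (2.1) expects to lose very little.

PROPOSITION 2.1. *Under* (2.1), *for every $\delta$-filter,*

$$
\Pr\Big\{\sup_n\|\Pi_n-\Pi_n^0\|>\sqrt\delta\Big\}\le\delta+\sqrt\delta .
$$

*Moreover, given $N=0$, $\|\Pi_n-\Pi_n^0\|\to0$ in probability.*

PROOF. Put $\beta_n=\Pr(N=0\mid\theta,Y_1,\ldots,Y_n)$ and $\bar\beta_n=\Pr(N=0\mid Y_1,\ldots,Y_n)$. On $\{N=0\}$, $\Pi_n^0$ has density $\beta_n/\bar\beta_n$ with respect to $\Pi_n$, so $\|\Pi_n-\Pi_n^0\|\le1-\bar\beta_n$. The right side is a nonnegative martingale with mean $\delta$, and the maximal inequality gives the first claim. Also,

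$$
E\big[1\{N=0\}\|\Pi_n-\Pi_n^0\|\big]=\tfrac12E|\beta_n-\bar\beta_n|.
$$

Now $\beta_n$ involves $\theta$ only through $P_\theta$, which is the limit of the empirical distribution of the reports. Hence $\beta_n$ and $\bar\beta_n$ both converge in mean to $\Pr(N=0\mid Y_1,Y_2,\ldots)$. □

2.2. *Robustness.* Let $T_n:\mathcal X^n\to\Theta$ be an estimate. Put $D_m=4^m$, and let $\rho_m(t)$ be the radius of the smallest closed ball about $t$ with prior mass at least $e^{-D_m}$. The next result ties the posterior to the estimate for every sample.

THEOREM 2.1. *Suppose that $n_1<n_2<\cdots$ and $r_m>0$ satisfy, under* (2.1),

$$
\Pr\{d(T_{n_m},\theta)>r_m\}\le\delta e^{-5D_m},\qquad m\ge1. \tag{2.2}
$$

*Then there are a $\delta$-filter, in which $N$ is the time of the last blank (zero if there is none), and a version of its posterior with the following properties for $n_m\le n<n_{m+1}$.*

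(a) *For every value of $(Y_1,\ldots,Y_n)$ in $\mathcal X^n$, with $t=T_{n_m}(Y_1,\ldots,Y_{n_m})$,*

$$
\Pi_n\{\theta:d(\theta,t)>\rho_m(t)+2r_m\}\le e^{-D_m}. \tag{2.3}
$$

(b) *If $Y_k=*$ and the next $n$ reports are in $\mathcal X$, then* (2.3) *holds for $\Pi_{k+n}$, with $t=T_{n_m}(Y_{k+1},\ldots,Y_{k+n_m})$ and with the right side multiplied by a finite factor determined by $Y_1,\ldots,Y_k$.*

The proof is in Section 4. The filter occasionally fabricates samples of the kind on which $\Pi_n^0$ and the estimate disagree. It is likely to continue only if the fabricated estimate agrees with the real one. On seeing such a sample, a Bayesian concludes that it is probably fabricated and that only the estimate can be trusted.

REMARK 2.1. For any $\theta_0$ we have $\rho_m(t)\le d(t,\theta_0)+\rho_m(\theta_0)$. Thus (2.3) places all but $e^{-D_m}$ of the posterior within

$$
2d(t,\theta_0)+\rho_m(\theta_0)+2r_m \tag{2.4}
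$$

of $\theta_0$, however the sample was generated or corrupted.

For instance, let $\varepsilon_n=n^{-a}$ with $0<a<1/2$, and suppose that $\Pi\{d(\theta,\theta_0)\le\varepsilon_n\}\ge e^{-n\varepsilon_n^2}$ for all $n$. Suppose also that for each $C$ there is a $C'$ with $\Pr\{d(T_n,\theta)>C'\varepsilon_n\}\le e^{-Cn\varepsilon_n^2}$ for all $n$. With $n_m=\lfloor4^{m/(1-2a)}\rfloor$, the radius (2.4) is $2d(t,\theta_0)+O(\varepsilon_n)$. The metric is arbitrary.

2.3. *Consistency.* We can now remove the location structure from Theorem 2.1(a) of Doksum and Lo.

THEOREM 2.2. *Let $\Pi$ be any prior, and suppose that $T_n\to\theta$ in probability under* (2.1). *There is a $\delta$-filter, with a version of its posterior, such that the following holds for every distribution $H$ and every $\theta_0$ in the support of $\Pi$. If the data are i.i.d. $H$ and $T_n\to\theta_0$ a.s., then $\Pi_n$ converges weakly to the point mass at $\theta_0$ a.s. The same is true with "in probability" in both places.*

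PROOF. Take $r_m=1/m$ and choose $n_m$ to satisfy (2.2). On $\{N=k\}$, Theorem 2.1 applies with $t=T_{n_m}(X_{k+1},\ldots,X_{k+n_m})$, which tends to $\theta_0$. Since $\theta_0$ is in the support, $\rho_m(\theta_0)\to0$. Hence (2.4) tends to zero. There are only countably many $k$. □

EXAMPLES. (i) Let $\Theta$ consist of all distributions on $\mathcal X$, with the Prokhorov metric, and let $T_n$ be the empirical distribution. Then *every prior is made consistent at every point of its weak support*. This covers Freedman's priors and the Dirichlet priors of Diaconis and Freedman.

(ii) Let $\Theta$ consist of all densities on a Euclidean space, with the $L_1$ metric. A suitable kernel estimate is strongly consistent at every density [Devroye (1983)]. Hence *every prior is made $L_1$-consistent at every point of its $L_1$ support*, with no entropy condition.

(iii) Take the Cauchy location model with a normal prior, and let $T_n$ be the sample median. The posterior converges to the median of $H$ whenever that median is unique. This includes the distribution in Proposition 2.1 of Doksum and Lo, for which $\Pi_n^0$ is inconsistent.

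REMARK 2.2. The conditions cannot be weakened. A posterior carried by the support cannot converge to a point outside it. If $\Pi_n$ converges in probability to the point mass at $\theta_0$, then a minimizer, to within $1/n$, of

$$
t\mapsto E\Big[\int\min\{1,d(\theta,t)\}\,\Pi_n(d\theta)\Bigm|X_1,\ldots,X_n\Big]
$$

is an estimate converging to $\theta_0$ in probability. The choice of version is immaterial when each $H^n$ is absolutely continuous with respect to the law of $(X_1,\ldots,X_n)$ under (2.1).

**3. Robust and efficient Bayes procedures when the model is dominated.** Suppose now that $P_\theta$ has a finite, jointly measurable density $p_\theta(x)$ with respect to a $\sigma$-finite measure. By Fubini's theorem, almost every $P_\theta$ gives mass zero to the set where $\int p_\theta\,\Pi(d\theta)$ vanishes. We assume this for every $\theta$.

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Diameters of subsets of $\Theta$ will refer to $h$. We construct a single filter, depending only on the model, the prior and $\delta$, that serves for all sample sizes and all true distributions. It uses no blanks.

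3.1. *The filter.* List the following measurable subsets of $\Theta$, with the indicated weights. Here $m,k,l$ are positive integers.

(i) List $\Theta$ and the sets $\{P_\theta f>q\}$ and $\{P_\theta f<q\}$. Here $q$ is rational, and $f$ belongs to a countable family of continuous functions into $[0,1]$ that generates the weak topology. Give these sets weights $1/2,1/4,\ldots$.

(ii) For each $(m,k)$, list a maximal family of disjoint sets having diameter at most $2/m$ and prior mass at least $e^{-k}$. Give each the weight $e^{-k}(mk)^{-2}$.

(iii) For each $(m,k,l)$ for which one exists, list a cover of $\Theta$ by at most $e^k$ sets of diameter at most $2/m$ and one remainder of prior mass at most $e^{-l}$. Give the remainder the weight $(mkl)^{-2}$ and each other set the weight $e^{-k}(mkl)^{-2}$.

The total weight is less than 13. Delete the sets of prior mass zero, call the others $A_1,A_2,\ldots$, and normalize their weights to $v_1,v_2,\ldots$ with sum 1.

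Draw $N$ with $\Pr(N\ge n)=\delta/n$ for $n\ge1$, and put $\lambda_i=\frac14 1\{i\le N\}$. At time $i$ the filter reports $X_i$ with probability $1-\lambda_i$. Otherwise it reports a draw from a distribution $G_i$, whose density $g_i$ depends only on $Y_1,\ldots,Y_{i-1}$.

Let $a_{\theta,i}=p_\theta/g_i$. Here and below, a ratio with denominator $g_i$ is set equal to 1 where $g_i$ is zero or infinite. Let $W_n$ be the measure on pairs $(\theta,N)$ whose density with respect to their prior law is

$$
\prod_{i=1}^n\{\lambda_i+(1-\lambda_i)a_{\theta,i}(Y_i)\}. \tag{3.1}
$$

Write $W_n(A)$ for the mass of $\{\theta\in A\}$. Bayes' theorem gives $\Pi_n(A)=W_n(A)/W_n(\Theta)$.

It remains to specify $g_i$. Starting from $v_{j,0}=v_j$, define recursively

$$
p_{j,i}=\frac{\int_{\theta\in A_j}(1-\lambda_i)p_\theta\,dW_{i-1}}{\int_{\theta\in A_j}(1-\lambda_i)\,dW_{i-1}},\qquad g_i=\sum_jv_{j,i-1}p_{j,i},
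$$

$$
a_{j,i}=\frac{p_{j,i}}{g_i},\qquad v_{j,i}=v_{j,i-1}\,\frac{1+a_{j,i}(Y_i)}2. \tag{3.2}
$$

The law $P_{j,i}$ with density $p_{j,i}$ is a mixture of the $P_\theta$, $\theta\in A_j$. If $\lambda_{j,i}\in(0,1/4]$ is the $W_{i-1}$-average of $\lambda_i$ over $\{\theta\in A_j\}$, then

$$
W_i(A_j)=W_{i-1}(A_j)\{\lambda_{j,i}+(1-\lambda_{j,i})a_{j,i}(Y_i)\}. \tag{3.3}
$$

By induction, $v_{j,i}>0$, $\sum_jv_{j,i}=1$ and $0<W_i(A_j)<\infty$. So $\Pi_n$ is defined for every sequence of reports.

Several ingredients have earlier uses. Yang and Barron (1999) randomly replace observations by draws from a fixed law to bound densities away from zero. Predictive densities restricted to a set appear in Walker (2004). The update (3.2) is the Soft-Bayes rule of Orseau, Lattimore and Legg (2017), who interpret it as Bayes' rule for experts that partly defer to the mixture. It also has the form of Newton's (2002) recursion. For multiplicative weights in robust density selection, see Kale, Shaeiri and Talwar (2026).

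3.2. *Consistency and rates.* For any distribution $H$, dominated or not, put $B(H,\varepsilon)=\{\theta:h(H,P_\theta)\le\varepsilon\}$. Let $H_i$ be the true conditional law of $X_i$ given $X_1,\ldots,X_{i-1}$.

THEOREM 3.1. *There is a universal constant $K$ such that the filter above has the following properties, also conditionally on $N$.*

(a) *Suppose that the data are i.i.d. $H$ and that $\Pi(B(H,\varepsilon))>0$ for all $\varepsilon>0$. Then, for every weak neighborhood $U$ of $H$, $\Pi_n\{P_\theta\notin U\}\to0$ exponentially fast a.s.*

(b) *Let $H$ be any distribution, $\eta\ge\varepsilon>0$ and $n\varepsilon^2\ge\log(n/\delta)$. Suppose that $\sum_{i\le n}h^2(H_i,H)\le n\varepsilon^2$ a.s., that*

$$
\Pi(B(H,\varepsilon))\ge e^{-n\varepsilon^2}, \tag{3.4}
$$

*and that*

$$
\begin{gathered}\Theta\text{ is covered by at most }e^{n\eta^2}\text{ measurable sets of diameter at most }\eta\\ \text{and one set of prior mass at most }e^{-Kn\varepsilon^2}.\end{gathered} \tag{3.5}
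$$

*Then, with probability at least $1-3e^{-2n\varepsilon^2}$,*

$$
\Pi_n\{\theta:h(H,P_\theta)>K\eta\}\le e^{-n\varepsilon^2}.
$$

See Section 4 for the proof. Part (a) is Schwartz's theorem with Hellinger balls in place of Kullback–Leibler neighborhoods. Up to constants, and for $n\varepsilon^2\ge\log(n/\delta)$, part (b) makes the same replacement in Theorem 2.1 of Ghosal, Ghosh and van der Vaart (2000).

This replacement is what gives robustness. If (3.4) holds for $(H,\varepsilon)$, it holds for every $H'$ with radius $\varepsilon+h(H,H')$. The condition on the $H_i$ also permits some dependence, or $n\varepsilon^2/2$ arbitrary fixed outliers.

EXAMPLE. Let $P_\theta=\mathcal N(\theta,1)$, with $\theta$ uniform on $[-1,1]$. Let the data be i.i.d. from $H=(1-\alpha)\mathcal N(0,1)+\alpha\mathcal N(1/(2\alpha),1)$. The ordinary and fractional posteriors converge to $\theta=1/2$, however small $\alpha>0$ is. Part (b) applies with

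$$
\varepsilon=\eta=\sqrt{2\alpha}+\sqrt{\log(n/\delta)/n},
$$

so $\Pi_n$ concentrates within a constant multiple of this distance from zero.

3.3. *Asymptotic normality.* In a regular parametric model, the protection costs no efficiency.

THEOREM 3.2. *Let $\theta_0$ be an interior point of $\Theta\subset\mathbb R^k$. Suppose that the model is differentiable in quadratic mean at $\theta_0$, with score $s$ and nonsingular information $I$, and that $P_\theta\to P_{\theta_0}$ weakly only if $\theta\to\theta_0$. Suppose that $\Pi$ has a density $\pi$ that is continuous and positive at $\theta_0$. If the data are i.i.d. $P_{\theta_0}$, then for the filter above,*

$$
\Big\|\Pi_n-\mathcal N\Big(\theta_0+(nI)^{-1}\sum_{i\le n}s(X_i),\ (nI)^{-1}\Big)\Big\|\to0\quad\text{in probability}.
$$

This is also proved in Section 4.

REMARK 3.1 (Lindley's question). Let $Q_\theta$ be the law of the whole sequence of reports given $\theta$. It is a probability on $\mathcal X^\infty$, and

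$$
\|Q_\theta-P_\theta^\infty\|\le\delta\quad\text{for every }\theta.
$$

By construction, $\Pi_n$ is exactly the full sample posterior in the model $\{Q_\theta\}$ with prior $\Pi$. Conditioning on $N=0$ shows that Theorems 3.1 and 3.2 hold when this posterior is applied to the unaltered data. Thus no randomization need actually be performed. Every dominated Bayesian model is within $\delta$ of one, with the same prior, whose ordinary posterior satisfies both theorems. The same reasoning applies in Section 2 once $*$ is adjoined to the sample space.

REMARK 3.2. No posterior based on partial information satisfies Theorem 3.1(b) without a condition such as (3.5). Let $H$ be uniform on $[0,1]$, and give it prior mass $e^{-n\varepsilon^2}$. Divide $[0,1]$ into $J$ equal intervals. Spread the remaining mass evenly over the $2^J$ densities that equal 2 on one half of each interval and 0 on the other half. Each has squared Hellinger distance $2-\sqrt2$ from $H$.

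The marginal law of the sample agrees with $H^n$ on samples with no two points in one interval, so it is within $n^2/J$ of $H^n$. For any randomized statistic $T$, therefore,

$$
E_H\Pi(\{H\}\mid T)\le e^{-n\varepsilon^2}+n^2/J .
$$

REMARK 3.3. The filters of Sections 2 and 3 are different. Both depend on the order of the observations, and we make no claim that either is easy to compute. The constant $K$ is large. In finite-dimensional models, the bound in Theorem 3.1(b) carries a factor $\sqrt{\log n}$ that the Bayes-like distributions of Baraud (2024) can avoid. Theorem 3.2 removes this factor when the model is regular and correct.

**4. Proofs of the main results.** We begin with two lemmas for the filter of Section 3. We use the convexity of $h^2$ and the inequality $\|P-Q\|\le h(P,Q)$ without comment.

LEMMA 4.1. *Let $Y_i$ be adapted to a filtration $(\mathcal F_i)$, with conditional law $Q_i$ given $\mathcal F_{i-1}$. Let the probabilities $R_i$ and the functions $\phi_i:\mathcal X\to(0,9]$ be determined by $\mathcal F_{i-1}$. For $x>0$, with probability at least $1-e^{-x}$,*

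$$
\sum_{i\le n}\log\phi_i(Y_i)\le2x+\sum_{i\le n}\{8h^2(Q_i,R_i)+R_i\phi_i-1\}\quad\text{for all }n.
$$

PROOF. Drop the index and put $u=(\sqrt\phi-1)/4\le1/2$. Densities $q,r$ of $Q,R$ satisfy $q(1-u)+r/(1-u)\ge2\sqrt{qr}$. Integration gives

$$
Qu\le h^2(Q,R)+R\frac u{1-u}\le h^2(Q,R)+R(u+2u^2).
$$

Since $u+2u^2=(\phi-1)/8$, we obtain

$$
\log Q\sqrt\phi\le4Qu\le4h^2(Q,R)+\tfrac12(R\phi-1).
$$

Now apply the maximal inequality to the martingale $\prod_{i\le n}\big(\sqrt{\phi_i(Y_i)}/Q_i\sqrt{\phi_i}\big)$. □

Put

$$
c_j=\log(1/v_j),\qquad\Gamma_n=\sum_{i\le n}h^2(H_i,G_i),\qquad\Gamma_{j,n}=\sum_{i\le n}h^2(H_i,P_{j,i}).
$$

LEMMA 4.2. *Fix an index $j_0$, a set $B$ with $\Pi(B)>0$, and $x>0$. There are mixtures $P_{B,i}$ of the $P_\theta$, $\theta\in B$, determined by $Y_1,\ldots,Y_{i-1}$, with the following property. Conditionally on $N$, with probability at least $1-3e^{-x}$, for all $n$ and $j$,*

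$$
\Gamma_n\le66\Gamma_{j_0,n}+8c_{j_0}+16x, \tag{4.1}
$$

$$
\log W_n(A_j)\le\log\Pi(A_j)+3c_j+2x+9\Gamma_n-\tfrac18\Gamma_{j,n}, \tag{4.2}
$$

$$
\log W_n(\Theta)\ge\log\frac{\delta\,\Pi(B)}n-2x-8\sum_{i\le n}h^2(H_i,P_{B,i}). \tag{4.3}
$$

PROOF. Let $\lambda_i^\circ\in\{0,1/4\}$ be the realized value of $\lambda_i$. Given $N$ and the earlier data and reports, $Y_i$ has law $Q_i=(1-\lambda_i^\circ)H_i+\lambda_i^\circ G_i$.

If $a=dP/dG$ and $\psi=(a-1)/(a+1)$, then $(P+G)\psi=0$ and

$$
(P-G)\psi=G\frac{(a-1)^2}{a+1}\ge h^2(P,G).
$$

Hence, with $\psi_{j,i}=(a_{j,i}-1)/(a_{j,i}+1)$,

$$
P_{j,i}\psi_{j,i}=-G_i\psi_{j,i}\ge\tfrac12h^2(P_{j,i},G_i). \tag{4.4}
$$

We apply Lemma 4.1 in three ways.

First take $j=j_0$, $\phi_i=2/(1+a_{j,i})=1-\psi_{j,i}$ and $R_i=(1-\lambda_i^\circ)P_{j,i}+\lambda_i^\circ G_i$. Then $h^2(Q_i,R_i)\le h^2(H_i,P_{j,i})$, and (4.4) gives $R_i\phi_i-1\le-h^2(P_{j,i},G_i)/4$. By (3.2), $\prod_{i\le n}\phi_i(Y_i)=v_j/v_{j,n}\ge v_j$. Therefore

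$$
\sum_{i\le n}h^2(P_{j_0,i},G_i)\le32\Gamma_{j_0,n}+4c_{j_0}+8x.
$$

Since $h^2(H_i,G_i)\le2h^2(H_i,P_{j_0,i})+2h^2(P_{j_0,i},G_i)$, (4.1) follows.

Next, for each $j$, take $R_i=G_i$ and

$$
\phi_i=\frac{\lambda_{j,i}+(1-\lambda_{j,i})a_{j,i}}{(1+a_{j,i})/2}=1+(1-2\lambda_{j,i})\psi_{j,i}\le2.
$$

Replace $x$ by $x+c_j$, so that the exceptional probabilities sum to at most $e^{-x}$. Here $h^2(Q_i,G_i)\le h^2(H_i,G_i)$, and by (4.4),

$$
G_i\phi_i-1\le-\tfrac14h^2(P_{j,i},G_i)\le\tfrac14h^2(H_i,G_i)-\tfrac18h^2(H_i,P_{j,i}).
$$

By (3.2) and (3.3), $W_n(A_j)=\Pi(A_j)(v_{j,n}/v_j)\prod_{i\le n}\phi_i(Y_i)$. Since $v_{j,n}\le1$, this proves (4.2).

Finally, keep only the pairs with $\theta\in B$ and $N\ge n$ in the integral of (3.1). This gives

$$
W_n(\Theta)\ge\frac\delta n\int_B\prod_{i\le n}\{\tfrac14+\tfrac34a_{\theta,i}(Y_i)\}\,\Pi(d\theta)=\frac{\delta\,\Pi(B)}n\prod_{i\le n}\{\tfrac14+\tfrac34b_i(Y_i)\}.
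$$

Here $b_i$ is the average of $a_{\theta,i}$ over $B$, under $\Pi$ reweighted by the first $i-1$ factors. It is the $G_i$-density of a mixture $P_{B,i}$.

Take $\phi_i=(\frac14+\frac34b_i)^{-1}\le4$ and $R_i=(1-\lambda_i^\circ)P_{B,i}+\lambda_i^\circ G_i$. If $\lambda_i^\circ=1/4$, then $R_i\phi_i=1$. If $\lambda_i^\circ=0$, then $R_i\phi_i=G_i[b_i/(\frac14+\frac34b_i)]\le1$ by Jensen's inequality. As $h^2(Q_i,R_i)\le h^2(H_i,P_{B,i})$, we obtain (4.3). □

PROOF OF THEOREM 2.1. Let $M$ be the law of $(X_1,X_2,\ldots)$ under (2.1), and let $M_n$ be that of the first $n$ terms. For $n\ge n_m$, call $y\in\mathcal X^n$ *$m$-discordant* if

$$
\Pi_n^0\{d(\theta,T_{n_m}(y))>r_m\mid y\}>\tfrac12e^{-D_m}.
$$

Here $T_{n_m}$ is applied to the first $n_m$ terms. The left side is an $M$-martingale in $n\ge n_m$, and its mean is bounded by (2.2). Hence the set $E_m$ of sequences with an $m$-discordant initial segment has $M(E_m)\le2\delta e^{-4D_m}$.

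Following Ville's (1939) way of betting on rare events, define a probability density with respect to $M$ by

$$
f=c\Big(1+\delta^{-1}\sum_me^{3D_m}1_{E_m}\Big).
$$

Since $2\sum_me^{-D_m}<1$, we have $c\ge1/2$. Let $f_n$ be the conditional expectation of $f$ given the first $n$ terms. For $n_m\le n<n_{m+1}$, choose a finite nonnegative version with

$$
f_n(y)\ge e^{3D_m}/(2\delta)\quad\text{for every $m$-discordant }y. \tag{4.5}
$$

The filter runs in rounds. With probability $1-\delta$ a round is honest, and passes on all remaining observations. Otherwise the filter draws an independent sequence $Z$ from $f\,dM$ and reports its terms one at a time. At time $n_m$ it computes $t=T_{n_m}(Z)$ and checks whether

$$
d(T_{n_m}(X),t)\le\rho_m(t)+r_m. \tag{4.6}
$$

The round survives with probability $1/2$ if (4.6) holds, and with probability $e^{-3D_m}$ if it fails. If the round does not survive, the filter reports $*$ in place of $Z_{n_m}$. It then starts a new round with the subsequent observations, fresh randomization and the clock reset.

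Whatever the data, each fabricating round ends a.s., and an honest round eventually begins. So this is a $\delta$-filter, with $N$ the time of the last blank.

Let $n_m\le n<n_{m+1}$ and write $D=D_m$. Let $S(\theta,y)$ be the probability of surviving the first $m$ checks, given $\theta$ and $(Z_1,\ldots,Z_n)=y$. On $\Theta\times\mathcal X^n$, the joint law of $\theta$ and the reports is

$$
\big\{(1-\delta)\Pi_n^0(d\theta\mid y)+\delta f_n(y)S(\theta,y)\Pi(d\theta)\big\}M_n(dy).
$$

Take $\Pi_n$ to be the measure in braces, normalized. Fix $y$, and put $t=T_{n_m}(y)$ and $V=\{\theta:d(\theta,t)>\rho_m(t)+2r_m\}$.

For any data, the first $m-1$ checks are survived with probability at least $\exp(-3\sum_{k<m}4^k)=e^{4-D}$. Condition (4.6) holds if $d(\theta,t)\le\rho_m(t)$ and $d(T_{n_m}(X),\theta)\le r_m$. By (2.2), this event has probability at least $e^{-D}/2$. On the other hand, (4.6) fails if $\theta\in V$ and $d(T_{n_m}(X),\theta)\le r_m$. Thus

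$$
\int S\,d\Pi\ge\tfrac14e^{4-2D}\ge4e^{-2D},\qquad\int_VS\,d\Pi\le e^{-3D}+\delta e^{-5D}\le2e^{-3D}.
$$

It follows that

$$
\Pi_n(V)\le\frac{(1-\delta)\Pi_n^0(V\mid y)}{1-\delta+4\delta f_n(y)e^{-2D}}+\tfrac12e^{-D}.
$$

If $y$ is not $m$-discordant, the fraction is at most $\Pi_n^0(V\mid y)\le e^{-D}/2$. If it is, (4.5) gives the same bound. This proves (a).

For (b), consider a round ending at its $l$th check. Given $\theta$, the law of its reports is the law of $(Z_1,\ldots,Z_{n_l-1})$, which is free of $\theta$, multiplied by a factor between $e^{4-D_l}/2$ and 1. Given $\theta$, the process starts afresh after each blank. We may therefore take $\Pi_{k+n}$ to be the posterior of part (a) for the last $n$ reports, reweighted by the product of these factors. That product lies between 1 and a positive number determined by $Y_1,\ldots,Y_k$. For patterns of blanks that the filter cannot produce, take the product to be 1. This proves (b). □

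PROOF OF THEOREM 3.1. Below, $C$ denotes universal constants that do not depend on $K$.

Let $0<\varepsilon\le1$, $B=B(H,\varepsilon)$ and $m=\lfloor1/\varepsilon\rfloor$, and suppose that $\Pi(B)\ge e^{-k}$. The diameter of $B$ is at most $2/m$. By maximality, $B$ meets some member $A_{j_0}$ of the family (ii) for $(m,k)$. Since $2/m\le4\varepsilon$,

$$
h(H,P_{j_0,i})\le5\varepsilon,\qquad c_{j_0}\le3+k+2\log(mk). \tag{4.7}
$$

For (a), the set $\{P_\theta\notin U\}$ is covered by finitely many sets of the form $\{P_\theta f>q\}$ with $q>Hf$, or $\{P_\theta f<q\}$ with $q<Hf$, as in (i). Those of prior mass zero may be ignored. For each remaining set $A_j$ we have $\Gamma_{j,n}\ge n(q-Hf)^2$. Lemma 4.2 and (4.7) give

$$
\limsup_n n^{-1}\log\Pi_n(A_j)\le C\varepsilon^2-(q-Hf)^2/8
$$

with probability at least $1-3e^{-x}$. Take $\varepsilon$ small and let $x\to\infty$.

For (b), take $K\ge10$. We may assume that $\eta\le1$, since $h\le\sqrt2$. Put $D=n\varepsilon^2$ and $D'=n\eta^2$, so that $n\ge D'\ge D\ge\max(1,\log n)$. Use (4.7) with $k=\lceil D\rceil$. Then $c_{j_0}\le CD$, and Minkowski's inequality gives

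$$
\Gamma_{j_0,n}\le36D,\qquad\sum_{i\le n}h^2(H_i,P_{B,i})\le4D.
$$

On the event of Lemma 4.2 with $x=2D$, we therefore have

$$
\Gamma_n\le CD,\qquad\log\Pi_n(A_j)\le\log\Pi(A_j)+3c_j+CD-\tfrac18\Gamma_{j,n}\quad\text{for all }j. \tag{4.8}
$$

Condition (3.5) has not been used so far. It shows that the list (iii) contains a cover for the triple $(\lfloor1/\eta\rfloor,\lceil D'\rceil,\lfloor KD\rfloor)$. The remainder of this cover, unless it is null, has $c_j\le CD+2\log K$. The other sets number at most $e^{2D'}$, have diameter at most $4\eta$, and have $c_j\le CD'+2\log K$.

If one of the latter contains a point with $h(H,P_\theta)>K\eta$, then $h(H,P_{j,i})\ge(K-4)\eta$ for every $i$. Minkowski's inequality then gives $\Gamma_{j,n}\ge(K-5)^2D'$. Summing the bounds (4.8), we find

$$
\Pi_n\{h(H,P_\theta)>K\eta\}\le K^6e^{(C-K)D}+K^6e^{\{C-(K-5)^2/8\}D'}.
$$

This is at most $e^{-D}$ when $K$ is a sufficiently large universal constant. □

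PROOF OF THEOREM 3.2. Write $P_0=P_{\theta_0}$ and $\theta_u=\theta_0+u/\sqrt n$. Constants may now depend on the model. Let $\Lambda_n(u)$ be the likelihood ratio of the first $n$ reports under $\theta_u$ and $\theta_0$. These two laws are equivalent, because (3.1) is positive for $N\ge n$. The posterior density of $u$ is proportional to $\pi(\theta_u)\Lambda_n(u)$.

By truncating and centering $s$, choose a bounded function $b$ with $P_0b=0$ and $P_0(bs^{\mathsf T})$ nonsingular. Differentiability in quadratic mean gives

$$
P_\theta b=P_0(bs^{\mathsf T})(\theta-\theta_0)+o(|\theta-\theta_0|).
$$

Hence there are $c,r>0$ such that, on $|\theta-\theta_0|\le r$, $\pi$ is bounded and $|P_\theta b|\ge c|\theta-\theta_0|$. By Theorem 3.1(a) and the identifiability assumption, the posterior mass of $|u|>r\sqrt n$ tends to zero.

Put $\Delta_n=n^{-1/2}\sum_{i\le n}s(Y_i)$ and $\Delta_n'=n^{-1/2}\sum_{i\le n}b(Y_i)$. Since $N$ is finite, replacing $Y_i$ by $X_i$ changes each by $o(1)$ a.s. Regard $\Gamma_n=\sum_{i\le n}h^2(P_0,G_i)$ as a function of the reports. For large $n$, (3.4) holds at $P_0$ with $n\varepsilon^2=k\log(n/\delta)$, so (4.8) gives $\Gamma_n=O_P(\log n)$. Thus the event

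$$
\mathcal E_n=\{|\Delta_n|\le L,\ |\Delta_n'|\le L,\ \Gamma_n\le L\log n\}
$$

depends only on the reports, and $\liminf_n\Pr_{\theta_0}(\mathcal E_n)\to1$ as $L\to\infty$. Fix $L$.

Let $\Lambda_n^*(u)=\exp(u^{\mathsf T}\Delta_n-u^{\mathsf T}Iu/2)$, and let $\Lambda_n^X(u)$ be the likelihood ratio of the unaltered sample. By local asymptotic normality [van der Vaart (1998), Theorem 7.2], $\Lambda_n^X(u)-\Lambda_n^*(u)\to0$ in probability for each $u$. The limit law has mean 1, so $\Lambda_n^X(u)$ is uniformly integrable and its mean tends to 1.

The filter does not involve $\theta$, so $\Lambda_n(u)\ge E_{\theta_0}[\Lambda_n^X(u)\mid Y_1,\ldots,Y_n]$. The difference tends to zero in mean, since $E_{\theta_0}\Lambda_n(u)=1$. On $\mathcal E_n$ we have $\Lambda_n^*(u)\le e^{L|u|}$. Conditioning on the reports and using dominated convergence, we obtain, for each $R$,

$$
E_{\theta_0}\Big[1_{\mathcal E_n}\int_{|u|\le R}|\Lambda_n(u)-\Lambda_n^*(u)|\,du\Big]\to0. \tag{4.9}
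$$

Now let $R<|u|\le r\sqrt n$. Under $\theta_u$, given $N$, $\Delta_n'$ is the sum of a martingale with increments bounded by $C/\sqrt n$ and the two drift terms

$$
n^{-1/2}\sum_{i\le n}(1-\lambda_i)P_{\theta_u}b,\qquad n^{-1/2}\sum_{i\le n}\lambda_iG_ib.
$$

The first has norm at least $3c|u|/4$. Since $|G_ib|\le Ch(P_0,G_i)$, the second has norm at most $C\min(N/\sqrt n,\sqrt{\Gamma_n})$.

Take $R$ and $C'$ large. On $\mathcal E_n$, the martingale then has norm at least $c|u|/2$, unless both $N>\sqrt n$ and $|u|\le C'\sqrt{\log n}$. Azuma's inequality, applied to each coordinate, yields

$$
E_{\theta_0}[1_{\mathcal E_n}\Lambda_n(u)]=\Pr\nolimits_{\theta_u}(\mathcal E_n)\le2ke^{-c'|u|^2}+n^{-1/2}1\{|u|\le C'\sqrt{\log n}\}.
$$

The integral of the right side over $|u|>R$ tends to zero as first $n$ and then $R$ tends to infinity.

On $\mathcal E_n$, $\int\Lambda_n^*\,du$ is bounded away from zero, and $\int_{|u|>R}\Lambda_n^*\,du$ is uniformly small for large $R$. Together with (4.9) and the continuity of $\pi$ at $\theta_0$, these bounds show that on $\mathcal E_n$ the posterior of $u$ is within $o_P(1)$ of $\mathcal N(I^{-1}\Delta_n,I^{-1})$ in total variation. Let $L\to\infty$, and replace $Y_i$ by $X_i$ in $\Delta_n$. □

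## REFERENCES

BARAUD, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* **188** 159–234.

BARAUD, Y. and BIRGÉ, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.* **48** 3699–3720.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

BHATTACHARYA, A., PATI, D. and YANG, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47** 39–66.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DIACONIS, P. and FREEDMAN, D. (1986). On inconsistent Bayes estimates of location. *Ann. Statist.* **14** 68–87.

DOKSUM, K. A. and LO, A. Y. (1990). Consistent and robust Bayes procedures for location based on partial information. *Ann. Statist.* **18** 443–453.

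DOOB, J. L. (1949). Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications* 23–27. CNRS, Paris.

FREEDMAN, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

KALE, S., SHAEIRI, A. and TALWAR, K. (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.

KHRIBCH, E. M. and ALQUIER, P. (2026). Robust Bayesian inference via variational approximations of generalized rho-posteriors. arXiv:2601.07325.

LEWIS, J. R., MACEACHERN, S. N. and LEE, Y. (2021). Bayesian restricted likelihood methods: Conditioning on insufficient statistics in Bayesian regression. *Bayesian Anal.* **16** 1393–1462.

MILLER, J. W. and DUNSON, D. B. (2019). Robust Bayesian inference via coarsening. *J. Amer. Statist. Assoc.* **114** 1113–1125.

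NEWTON, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā Ser. A* **64** 306–322.

ORSEAU, L., LATTIMORE, T. and LEGG, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Proc. 28th Internat. Conf. Algorithmic Learning Theory*. arXiv:1901.02230.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

VILLE, J. (1939). *Étude Critique de la Notion de Collectif*. Gauthier-Villars, Paris.

WALKER, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.
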